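# WHEN DOES SPARSITY SEPARATE CYCLIC FACTORS: A KRAFT INEQUALITY FOR IDENTIFIABILITY FROM TYPED RELATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Typed relations between observations can identify latent factors. For real-valued factors and diffeomorphic encoders, a recent theorem shows that the sparsest representation mixes factors only along inclusions of their relation signatures. This conclusion can fail as soon as one factor is cyclic, like a hue or an angle. We extend the theorem to arbitrary products of Euclidean and spherical factors, to continuous encoders of any width, and to approximate reconstruction. The extension needs one condition on signature overlaps, which is vacuous for Euclidean factors and has optimal constants. It yields sharp thresholds. For example, if the relation types are the $k$-subsets of $K$ factors and some factor is cyclic, sparsity identifies the factors exactly when $k\le K/2$. We also show that charging $\lambda^m-1$ for a signature of size $m$ makes every antichain of nonempty signatures identifying if and only if $\lambda\ge2$. The main tool is a Kraft inequality for continuous maps: the $K$-torus embeds in $\mathbb R^d$ with the $s$-th coordinate depending on at most $j_s$ angles if and only if $\sum_s2^{-j_s}\le d-K$.

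## 1 INTRODUCTION

Pairs of observations that share some of their latent factors are a useful source of identifiability (Locatello et al., 2020). Anonymous (2027) studies pairs labelled by a *relation type*, under which a fixed, unknown set of factors varies. The *signature* $S_r$ of factor $r$ collects the types that vary it. Theorem 3.2 of that work concerns $C^1$ diffeomorphisms of $\mathbb R^K$. It shows that the learned signatures are no larger in total than the true ones exactly when the learned coordinates can be matched to the true factors so that a coordinate matched to $r$ depends only on factors $q$ with $S_q\subseteq S_r$.

The image experiments in the same work lie outside this theorem. Reconstruction is inexact, the best encoders have more than $K$ coordinates, and cyclic hue factors typically occupy two coordinates each. We therefore ask: *when does sparsity still separate the factors if some of them need more coordinates than their dimension?*

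The difficulty is that *mixing can save coordinates*. Take a real factor $a$ with signature $\{1,2,3\}$ and an angle $\theta$ with signature $\{1,2,4\}$. The disentangled code $(a,\cos\theta,\sin\theta)$ has total signature size $9$. The entangled code $(e^a\cos\theta,e^a\sin\theta)$ is also injective and has total size $8$. Neither signature contains the other, yet sparsity prefers the mixture. A general theorem must bound the savings of every continuous encoder. Informally, ours reads as follows.

> **Suppose:** (i) the representation is continuous and distinguishes opposite values of each factor, and (ii) the signatures of spherical factors do not overlap too much with the others.
>
> **Then:** the sparsest representations mix only along signature inclusions. They give $n$ coordinates to each factor $\mathbb R^n$ and $n+1$ to each factor $\mathbb S^n$.

We make three contributions.

1. Section 3.1 proves a Kraft inequality that limits how few factors the coordinates of a representation can depend on. For tori it has an exact converse.
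2. Section 3.2 derives the main theorem, which contains Theorem 3.2 of Anonymous (2027). Its overlap condition has optimal constants, and it is necessary as well as sufficient when there is one spherical factor.
3. Section 3.3 gives sharp thresholds for the usual sparsity count. For a reweighted count, it gives a necessary and sufficient criterion for all families of nonempty signatures.

**Related Work.** Lachapelle et al. (2026) describe the mixing that survives mechanism sparsity, and Yao et al. (2024) identify blocks shared between views. Closest to the theorem we extend, Cao et al. (2026, Theorem 4.1) minimize the same count over diffeomorphisms onto a cube. By also requiring independent uniform outputs, they separate nested signatures. These results concern Euclidean latent variables. We make no distributional assumption, so nested Euclidean factors remain ambiguous here.

A second line of work allows non-Euclidean factors. Fumero et al. (2021) learn product manifolds from pairs. Matthes et al. (2026) identify manifold-valued factors through conditions on the generator, with a learned latent space of the true dimension. Gupta et al. (2026) supply the factor topology to the learner. Our learner needs neither the topology nor the number of factors. Frick & Harrison (2021) study a different restricted embedding problem for products. We know of no earlier form of our Kraft inequality, and we credit the classical ingredients of its proof in Remark 3.2.

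## 2 Preliminaries

**Notation.** We write $[K]=\{1,\dots,K\}$, and $\mathbb S^n$ for the unit sphere in $\mathbb R^{n+1}$. Indices $q,r$ refer to true factors and $s$ to learned coordinates. Empty products equal $1$ and empty maxima equal $0$.

**Definition 2.1 (Factor spaces).** *Observations are $x=f(z)$, where $f$ is injective on $Z=Z_1\times\dots\times Z_K$. Each $Z_r\subseteq\mathbb R^{e_r}$ has dimension $n_r\ge1$ and is of one of two kinds:*

- *flat: $e_r=n_r$, and $Z_r$ contains the closed unit ball;*
- *spherical: $e_r=n_r+1$, and $Z_r=\mathbb S^{n_r}$.*

*Put $\rho_r=n_r/e_r$, and $n(X)=\sum_{r\in X}n_r$ for $X\subseteq[K]$.*

An encoder $g$ with $d$ outputs induces the map $h=g\circ f:Z\to\mathbb R^d$. The width $d$ is arbitrary throughout.

**Definition 2.2 (Admissible representation).** *The map $h$ is admissible if it is continuous and $h(z)\ne h(z')$ whenever $z_r=-z'_r$ and $\|z_r\|=1$ for some $r$.*

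Every continuous injection is admissible. So is every continuous $h$ for which some decoder $\psi$, continuous or not, satisfies $\|\psi_r(h(z))-z_r\|<1$ for all $z$ and $r$. This tolerance is the largest possible, since on a product of spheres the decoder $\psi=0$ has error exactly $1$ for every $h$.

**Definition 2.3 (Supports and signatures).** *The support $H_s$ is the set of factors $r$ such that $h_s(z)\neq h_s(z')$ for some $z,z'$ differing only in factor $r$. Given an active factor matrix $B\in\{0,1\}^{T\times K}$, let*
$$S_r=\{\tau:B_{\tau r}=1\},\qquad S_X=\bigcup_{r\in X}S_r,\qquad \hat S_s=S_{H_s}.$$
*The learned matrix $\hat B$ has column supports $\hat S_s$. Coordinate $s$ is active if $\hat S_s\ne\varnothing$.*

Changing factors one at a time shows that $h_s$ is a function of the factors in $H_s$. For $C^1$ maps on $\mathbb R^K$, the sets $H_s$ are the rows of the Jacobian support, so $\hat B$ is the matrix of Anonymous (2027).

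**Definition 2.4 (Sparsity and identifiability).** *Fix a strictly increasing weight $w:\{0,1,\dots\}\to[0,\infty)$ with $w(0)=0$. Define*
$$c(X)=w(|S_X|),\qquad w_r=c(\{r\}),\qquad \|\hat B\|_w=\sum_{s=1}^dc(H_s),\qquad b_\star=\sum_{r=1}^Ke_rw_r .$$
*We call $\|\hat B\|_w$ the cost of $h$. The map $h$ is factor-wise if $|H_s|\le1$ for all $s$. The matrix $B$ is identifying if every admissible $h$ of cost at most $b_\star$ is factor-wise.*

The *plain count* $w(m)=m$ gives $\|\hat B\|_0$. The budget $b_\star$ is the cost of the true representation $h(z)=z$.

## 3 Identifiability with Spherical Factors

We first bound the number of coordinates that mixing can save (Section 3.1). We then compare that saving with the cost of larger signatures (Section 3.2) and derive identifiability criteria (Section 3.3).

### 3.1 From Supports to Code Lengths

The example in the introduction uses a general operation, the usual construction of a hypersurface of revolution. Let $h$ be a continuous injection on a product of factors that omits the spherical factor $r$. *Winding* $h_s$ around $r$ replaces $h_s$ by the $e_r$ coordinates
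$$\exp(h_s)\,z_r. \tag{1}$$
Their norm determines $h_s$ and their direction determines $z_r$, so the new map is injective. Each new coordinate has support $H_s\cup\{r\}$.

Repeated winding grows a forest whose leaves are the coordinates, and support sizes behave like codeword lengths. The next theorem shows that the resulting constraint binds every admissible map. Let $\xi_r\sim\mathrm{Bernoulli}(\rho_r)$ be independent. For *prices* $u\in[0,\infty)^K$, put
$$\Lambda_u(X)=\mathbb E\max_{r\in X}\xi_ru_r .$$

**Theorem 3.1 (Kraft inequality for representations).** *Every admissible $h:Z\to\mathbb R^d$ satisfies*
$$\sum_{s=1}^d\ \prod_{r\in H_s}(1-\rho_r)\ \le\ d-\sum_{r=1}^Kn_r, \tag{2}$$
*and, for all prices $u$,*
$$\sum_{s=1}^d\Lambda_u(H_s)\ \ge\ \sum_{r=1}^Kn_ru_r. \tag{3}$$
*If $Z=(\mathbb S^1)^K$ and $j_1,\dots,j_d\ge0$ are integers, then an admissible $h$ with $|H_s|\le j_s$ for all $s$ exists if and only if $\sum_s2^{-j_s}\le d-K$. In that case $h$ can be chosen injective.*

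**Remark 3.2 (Proof Sketch).** Take a set of coordinates that depend only on spheres, and freeze the factors they share. These coordinates can then be maximized simultaneously. The Borsuk–Ulam theorem shows that the remaining coordinates must be at least as numerous as the unfrozen dimensions. This step adapts the idea of sliding a geodesic segment through an extremum, from the classical proof of the theorem of Hopf (1944). An induction on set systems turns these bounds into Eq. (2). The converse is the familiar merging of two longest codewords (Kraft, 1949; Huffman, 1952). See Appendix A.

Eq. (2) is stronger than counting dimensions. On two circles, the supports $\{1\},\{1,2\},\{2\}$ give two coordinates to each circle and three to the torus. Their plain count is below $b_\star$ whenever $S_1\cap S_2\neq\varnothing$. Eq. (2) excludes them, because $\frac12+\frac14+\frac12>1$.

### 3.2 Separated Signatures Leave Only Contained Mixing

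Give each factor the price $u^\star_r=w_r/\rho_r$, its true cost per dimension. Write
$$\Lambda=\Lambda_{u^\star},\qquad\delta(X)=c(X)-\Lambda(X).$$

**Definition 3.3 (Separation).** *A set $X\subseteq[K]$ is contested if $|X|\ge2$ and some spherical factor in $X$ attains $\max_{r\in X}u_r^\star$. The signatures are separated if $\delta(X)>0$ for every contested $X$.*

With only flat factors, no set is contested and every $B$ is separated. For a set of $j$ circles with $|S_1|\ge\dots\ge|S_j|$, the condition under the plain count reads
$$|S_1\cup\dots\cup S_j|>|S_1|+\tfrac12|S_2|+\dots+2^{1-j}|S_j|.$$

**Theorem 3.4 (Mixing under sparsity for flat and spherical factors).** *Suppose the signatures are separated. Let $h:Z\to\mathbb R^d$ be admissible, and let $A$ be its set of active coordinates. Then*
$$\|\hat B\|_w-b_\star\ \ge\ \sum_s\delta(H_s),\qquad\text{and every }\delta(H_s)\ge0. \tag{4}$$
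*In particular, $b_\star$ is the least possible cost. The following are equivalent.*

- ***Form 1:*** $\|\hat B\|_w\le b_\star$.
- ***Form 2:*** *There is a map $\pi:A\to[K]$ with $|\pi^{-1}(r)|=e_r$ whenever $S_r\ne\varnothing$, such that*
$$q\in H_s\ \Longrightarrow\ S_q\subseteq S_{\pi(s)}\qquad(s\in A).$$

*Every such $\pi$ satisfies $\hat S_s=S_{\pi(s)}$. If $\pi(s)$ is spherical, then $H_s=\{\pi(s)\}$.*

**Remark 3.5 (Proof Sketch).** Eq. (3) at the prices $u^\star$ gives Eq. (4). Under Form 1 it is an equality, so no support is contested. Perturbing the prices in both directions then determines the number of coordinates of each factor. See Appendix B.

To recover Theorem 3.2 of Anonymous (2027), take $Z=\mathbb R^K$, the plain count, and a $C^1$ diffeomorphism $h$. Separation is automatic and $b_\star=\|B\|_0$. Matching the inactive coordinates with the factors of empty signature extends $\pi$ to a permutation.

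Eq. (4) also covers a loose budget. If the cost is $b_\star+\Delta$ and $\delta\ge\gamma>0$ on contested sets, then at most $\Delta/\gamma$ coordinates have contested support.

We next show how close separation is to being necessary.

**Proposition 3.6 (Sharpness of separation).** *Assume that all signatures are nonempty, and consider the inequalities*
$$c(\{q,r\})>w_r+w_q/e_r\qquad(r\text{ spherical},\ q\ne r). \tag{5}$$

*(a) If one of them fails, some continuous injection satisfies Form 1, violates Form 2, and is not factor-wise.*

*(b) If $K=2$, or if only one factor is spherical, then Eq. (5), separation, and the equivalence of Forms 1 and 2 for all admissible maps are the same condition.*

*(c) Under the plain count, for every $j\ge2$ and $\varepsilon>0$ there is a matrix $B$ on $j$ circles with the following properties. Every proper contested subset has $\delta>0$, the full set has $c([j])\ge(1-\varepsilon)\Lambda([j])$, and some continuous injection costs less than $b_\star$.*

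Appendix C contains the proof. Part (c) shows that sets of every size must be checked and that none of the thresholds can be lowered by a constant factor. For a circle $r$ and the plain count, Eq. (5) says $|S_q\cap S_r|<|S_q|/2$.

### 3.3 Identifiability from Signature Overlap

The signatures form an *antichain* if $S_q\not\subseteq S_r$ for all $q\ne r$. This is necessary for $B$ to be identifying: otherwise we can add a coordinate of $z_q$ to a coordinate of $z_r$ at no cost. By Theorem 3.4, every separated antichain of nonempty signatures is identifying. Table 1 shows what a circle changes.

Table 1: When $B$ is identifying, for nonempty signatures.

| Design | Weight | All factors flat | With a circle $r$ |
|---|---|---|---|
| Any $B$, no other spherical factor | $m$ | antichain | antichain and $\lvert S_q\cap S_r\rvert<\lvert S_q\rvert/2$ for all $q\ne r$ |
| One type per $k$-subset | $m$ | $k<K$ | $k\le K/2$ |
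| Any $B$ | $2^m-1$ | antichain | antichain |

**Corollary 3.7 (Thresholds for the plain count).** *Use the plain count, let $K\ge2$, and let at least one factor be a circle. The other factors may be flat or spherical.*

*(a) If the signatures are nonempty and $|S_q\cap S_r|\le\frac13\min(|S_q|,|S_r|)$ for all $q\ne r$, then $B$ is identifying.*

*(b) If $1\le k\le K$ and $B$ has one row for each $k$-subset of $[K]$, then $B$ is identifying if and only if $k\le K/2$.*

*(c) Let the entries of $B$ be independent $\mathrm{Bernoulli}(p)$ variables, and let $0<\beta<1$. If $0<p<1/2$, then $B$ is identifying with probability at least $1-\beta$ once $T\ge C_p\log(K/\beta)$, where $C_p$ depends only on $p$. If $p\ge1/2$, this probability is at most $1/2$ for every $T$.*

A steeper weight removes the restriction on overlaps.

**Corollary 3.8 (Doubling weights).** *Suppose $w(m+1)\ge2w(m)$ for all $m$. For any flat and spherical factors with nonempty signatures, $B$ is identifying if and only if the signatures form an antichain. For $w(m)=\lambda^m-1$ with $\lambda>1$, this equivalence holds for all such models if and only if $\lambda\ge2$.*

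Both corollaries are proved in Appendix D.

## 4 Consequences for Learning

Under separation, the sparsest representations are exactly those satisfying Form 1. A sufficiently wide learner that minimizes the cost therefore needs no knowledge of $K$, of the factor spaces, or of $b_\star$.

The antichain that Anonymous (2027) uses for Shapes3D is not separated. Its signatures are the six 2-subsets of $[4]$. Idealize the three hues as circles and the other factors as intervals. The plain count then has $\|B\|_0=12$ and $b_\star=18$.

**The budget $\|B\|_0$ is infeasible.** Give the circles price $10/3$ and the intervals price $2$. Then $\Lambda_u\le c$ on all sets:

- On singletons, $\Lambda_u\le2=c$.
- On sets of size two or three, $\Lambda_u\le\max\{\frac78\cdot\frac{10}3,\ \frac34\cdot\frac{10}3+\frac14\cdot2\}=3\le c$.
- On larger sets, $\Lambda_u\le\frac{10}3<4=c$.

By Eq. (3), every admissible representation costs at least $16$.

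**Every sparsest representation is entangled.** Two of the three hue signatures intersect, say $\{1,2\}$ and $\{1,3\}$. Wind a coordinate of the factor with signature $\{2,3\}$ around the first hue, and wind one of the resulting coordinates around the second. Three coordinates of cost $3$ replace five of cost $2$, so the total is $17$. A factor-wise admissible map costs at least $18$, by Eq. (3) at $u^\star$.

Corollary 3.8 suggests a remedy. For independent Bernoulli mask entries with probabilities $\Pi_{\tau s}$, the expected cost under $w(m)=2^m-1$ is
$$\sum_s\Big(\prod_\tau(1+\Pi_{\tau s})-1\Big),$$
which can replace $\sum_{\tau,s}\Pi_{\tau s}$ in the sparsity constraint. We have not tested this objective experimentally.

## 5 Discussion and Limitations

For Euclidean factors, signature inclusion alone determines what sparsity identifies. For spherical factors the amount of overlap also matters, because mixing trades larger signatures for fewer coordinates. The Kraft inequality bounds this trade for all continuous encoders.

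**Limitations.** Under the plain count, with $K\ge3$ and several spherical factors, we do not characterize every identifying matrix. In that case separation of an antichain is sufficient, its pairwise part is necessary, and its constants are optimal. The results concern population-level representations on a full product space, with exact invariance under the relations. They do not cover discrete factors, finite samples, or optimization.

## A Proof of Theorem 3.1

We use the Borsuk–Ulam theorem (Borsuk, 1933) in the following form: if $m\ge d$, every continuous odd map $\mathbb S^m\to\mathbb R^d$ has a zero. By radial projection, the same holds on the unit sphere of any norm on $\mathbb R^{m+1}$.

Let $E$ be the set of coordinates whose supports contain no flat factor. For $M\subseteq E$, let $F_M$ be the set of factors that lie in $H_s$ for at least two indices $s\in M$. Put $\kappa=d-n([K])$.

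**Step 1: a topological bound for every set of coordinates.** We claim that
$$|M|-n(F_M)\le\kappa\qquad\text{for all }M\subseteq E. \tag{6}$$
Write $F=F_M$ and $P=[K]\setminus F$. Suppose the claim fails, so that $|M|+n(P)\ge d+1$. Since $|M|\le d$, the set $P$ is nonempty.

Fix values $p_F$ for the factors in $F$. The sets $H_s\cap P$, $s\in M$, are pairwise disjoint and consist of compact factors. We can therefore extend $p_F$ to a point $p\in Z$ that simultaneously maximizes every $h_s$, $s\in M$, on $\{z:z_F=p_F\}$.

For flat $r\in P$, let $V_r=\mathbb R^{n_r}$. For spherical $r\in P$, let $V_r=p_r^\perp$, which also has dimension $n_r$. In the spherical case define the continuous map $\gamma_r:V_r\to Z_r$ by $\gamma_r(0)=p_r$ and
$$\gamma_r(v)=\cos\big(\tfrac\pi2\|v\|\big)\,p_r+\sin\big(\tfrac\pi2\|v\|\big)\frac{v}{\|v\|}.$$
If $\|v\|=1$, then $\gamma_r((a+1)v)=-\gamma_r((a-1)v)$ for every real $a$. Let
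$$Q=\prod_{r\in P}\{v_r\in V_r:\|v_r\|\le1\}\times[-1,1]^M,$$
and define $\zeta:Q\to Z$ by
$$\zeta_r(v,t)=\begin{cases}p_r,&r\in F,\\ v_r,&r\in P\text{ flat},\\ \gamma_r((1+t_s)v_r),&r\in H_s\cap P\text{ for some }s\in M,\\ \gamma_r(v_r),&\text{otherwise.}\end{cases}$$
The index $s$ in the third line is unique. The map $G(v,t)=h(\zeta(v,t))-h(\zeta(-v,-t))$ is continuous and odd, and it has two further properties.

- If $\|v_r\|=1$ for some $r$, then $\zeta_r(v,t)$ and $\zeta_r(-v,-t)$ are opposite unit vectors. Admissibility gives $G(v,t)\ne0$. By compactness, there is $\eta>0$ with $\|G\|\ge\eta$ at all such points.
- If $t_s=1$, then $\zeta(-v,-t)$ agrees with $p$ on $H_s$. The choice of $p$ gives $G_s(v,t)\le0$. By oddness, $G_s(v,t)\ge0$ if $t_s=-1$.

Extend $t$ by zeros to $\bar t\in\mathbb R^d$, and take $0<\varepsilon<\eta/\sqrt d$. The odd map $G-\varepsilon\bar t$ is nonzero wherever some $\|v_r\|=1$, by the first property. It is nonzero wherever some $|t_s|=1$, by the second. Thus it has no zero on $\partial Q$. But $Q$ is the unit ball of a norm in dimension $n(P)+|M|\ge d+1$. This contradicts the Borsuk–Ulam theorem and proves Eq. (6).

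**Step 2: these bounds imply the Kraft inequality.** This step holds for any finite family $(H_s)_{s\in E}$ of subsets of $[K]$ and any fixed number $\kappa$ satisfying Eq. (6). Define
$$y_s=\prod_{r\in H_s}\frac1{n_r+1},\qquad U=\bigcup_{s\in E}H_s,\qquad\sigma=\kappa-|E|+n(U).$$
Eq. (6) with $M=E$ gives $\sigma\ge0$. We prove the stronger statement
$$\sum_{s\in E}y_s+\theta\sigma\le\kappa\quad\text{whenever }0\le\theta\le1\text{ and }\theta\le y_s\text{ for all }s\in E, \tag{7}$$
by induction on $\sum_s|H_s|$.

If all sets are empty, the left side is at most $|E|+\sigma=\kappa$. Otherwise choose $s$ with the smallest $y_s$. Then $H_s\ne\varnothing$. Since $\sigma\ge0$, it suffices to treat $\theta=y_s$. There are two cases.

- *Every element of $H_s$ lies in another member of the family.* Delete $s$ from $E$. The sum of the $y$'s falls by $\theta$. The set $U$ is unchanged, so $\sigma$ rises by $1$.
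- *Some $r\in H_s$ lies in no other member.* Delete $r$ from $H_s$. Then $y_s$ rises from $\theta$ to $(n_r+1)\theta$, and $\sigma$ falls by $n_r$. No set $F_M$ changes.

In both cases the left side of Eq. (7) is unchanged, Eq. (6) still holds, and $\theta$ is still a lower bound on the $y$'s. Since $\sum_s|H_s|$ has decreased, the induction hypothesis gives Eq. (7).

Now take $\theta=0$. The number $1-\rho_r$ is $0$ for flat factors and $1/(n_r+1)$ for spherical ones, so we obtain Eq. (2).

**Step 3: integrating over prices.** Let $P\subseteq[K]$ be nonempty, and freeze all factors outside $P$. The restricted map is admissible, and its supports are contained in the sets $H_s\cap P$. Enlarging a support cannot increase its term in Eq. (2). Hence
$$\sum_s\Big(1-\prod_{r\in H_s\cap P}(1-\rho_r)\Big)\ge n(P),$$
which is also true for $P=\varnothing$. For $a\ge0$, take $P=\{r:u_r>a\}$. The $s$-th summand is then $\Pr[\max_{r\in H_s}\xi_ru_r>a]$. Integrating over $a\in[0,\infty)$ gives Eq. (3).

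**Step 4: the converse for tori.** Necessity follows from Eq. (2) with $\rho_r=1/2$. For sufficiency we construct a continuous injection by induction on $K$. For $K=0$ the domain is a point, and a constant map works.

Let $K\ge1$, and order $j_1\ge j_2\ge\cdots$. Since $\sum_s(1-2^{-j_s})\ge K$ and each term is below $1$, we have $d\ge2$ and $j_2\ge1$. The sum $\sum_{s\ge2}2^{-j_s}$ is a multiple of $2^{-j_2}$ and is strictly below the integer $d-K$. Adding $2^{-j_2}$ therefore keeps it at most $d-K$. So $(j_2-1,j_3,\dots,j_d)$ satisfies the hypothesis for $K-1$ circles and $d-1$ coordinates. Take the injection given by induction, and wind its first coordinate around the $K$-th circle. The two new supports have size at most $j_2\le j_1$. □

## B Proof of Theorem 3.4

**Step 1: the lower bound.** If $|X|\le1$, then $\delta(X)=0$. If $X$ is contested, then $\delta(X)>0$ by assumption. In the remaining case, the largest price in $X$ is attained only by flat factors. Let $r$ be one of them. Since $\xi_r=1$,
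$$\Lambda(X)=w_r\le c(X),$$
with equality exactly when $S_X=S_r$. Thus $\delta\ge0$ on all sets. Eq. (3) at $u^\star$ gives $\sum_s\Lambda(H_s)\ge\sum_re_rw_r=b_\star$, which proves Eq. (4).

**Step 2: Form 1 restricts every support.** Assume Form 1. By Eq. (4), every $\delta(H_s)$ vanishes and Eq. (3) is an equality at $u^\star$.

Partition the factors of nonempty signature into classes. Each spherical factor forms its own class, and flat factors are grouped by equal signature. By Step 1, each active coordinate $s$ is of one of two kinds:

1. $H_s=\{r\}$ with $r$ spherical.
2. $H_s$ contains a flat factor $r$ with $\hat S_s=S_r$, and every member of $H_s$ outside the class of $r$ has price strictly below $u^\star_r$.

In the second kind, the strict inequality holds for spherical members because $H_s$ is not contested. It holds for flat members because $w$ is strictly increasing. For either kind, assign $s$ to the class of $r$.

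**Step 3: perturbing the prices counts the coordinates.** Fix a class $\mathcal G$. Let $\rho$ be the common value of $\rho_r$ on $\mathcal G$, and let $k$ coordinates be assigned to it. Put $u=u^\star+\varepsilon\mathbf 1_{\mathcal G}$. For small $|\varepsilon|$, these prices are nonnegative and the strict inequalities of Step 2 persist.

Consequently $\Lambda_u(H_s)-\Lambda(H_s)$ equals $\rho\varepsilon$ if $s$ is assigned to $\mathcal G$, and equals $0$ for all other active coordinates. It is also $0$ for inactive coordinates, whose supports miss $\mathcal G$. Subtracting the equality at $u^\star$ from Eq. (3) gives
$$k\rho\,\varepsilon\ge n(\mathcal G)\,\varepsilon$$
for both signs of $\varepsilon$. Hence $k=n(\mathcal G)/\rho=\sum_{r\in\mathcal G}e_r$.

Distribute these $k$ coordinates so that each $r\in\mathcal G$ receives $e_r$ of them. Doing so for every class defines a map $\pi$ with $\hat S_s=S_{\pi(s)}$, which gives Form 2.

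**Step 4: the converse and the final assertions.** Let $\pi$ satisfy Form 2. For $s\in A$ we have $\varnothing\neq\hat S_s\subseteq S_{\pi(s)}$, so
$$\|\hat B\|_w\le\sum_{s\in A}w_{\pi(s)}=b_\star.$$
This is Form 1. By Eq. (4) equality holds. Since $w$ is strictly increasing, $\hat S_s=S_{\pi(s)}$ for all $s\in A$.

Finally, let $r=\pi(s)$ be spherical, and suppose $q\in H_s\setminus\{r\}$. Then $S_q\subseteq S_r$. The pair $\{q,r\}$ is contested, because a flat $q$ would have $u_q^\star=w_q\le u_r^\star$. But $c(\{q,r\})=w_r\le\Lambda(\{q,r\})$, which contradicts separation. As $s$ is active, $H_s=\{r\}$. □

## C Proof of Proposition 3.6

**Step 1: part (a).** Suppose Eq. (5) fails for $(q,r)$. Take the identity on all factors other than $r$, and wind one coordinate of $z_q$ around $r$. The resulting injection costs
$$b_\star-w_q-e_rw_r+e_r\,c(\{q,r\})\le b_\star.$$
It has a support of size two, so it is not factor-wise. It has only $\big(\sum_{r'}e_{r'}\big)-1$ coordinates, so it violates Form 2.

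**Step 2: part (b).** Let $X$ be contested, with its largest price attained by a spherical factor $r$. Let $q$ have the largest price in $X\setminus\{r\}$. Either $X=\{q,r\}$ or $q$ is flat. In both cases
$$\Lambda(X)=\rho_ru^\star_r+(1-\rho_r)\rho_qu^\star_q=w_r+w_q/e_r.$$
Since $c(X)\ge c(\{q,r\})$, Eq. (5) implies separation. Separation implies the equivalence of the two forms by Theorem 3.4. That equivalence implies Eq. (5) by part (a).

**Step 3: part (c).** Let $a=j(j+1)$, and let $L\ge a$ be an integer. For each nonempty $R\subseteq[j]$, give $B$ exactly $L+(-1)^{|R|}a+\mathbf 1[|R|=1]$ rows with support $R$. For nonempty $X$, we have $\sum_{R\cap X\ne\varnothing}(-1)^{|R|}=-\mathbf 1[X=[j]]$. Therefore
$$c(X)=L2^j(1-2^{-|X|})+|X|-a\,\mathbf 1[X=[j]].$$
Every signature has size $\omega=L2^{j-1}+1$, so $\Lambda(X)=2\omega(1-2^{-|X|})$ and
$$\delta(X)=|X|-2+2^{1-|X|}-a\,\mathbf 1[X=[j]].$$
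This is positive on proper subsets of size at least two. It does not depend on $L$, so $c([j])/\Lambda([j])\to1$ as $L\to\infty$.

Start from the two coordinates of $z_1$. For $r=2,\dots,j$, wind one of the newest coordinates around circle $r$. The $j+1$ supports are $[1],[2],\dots,[j-1],[j],[j]$. They satisfy $\sum_s2^{-|H_s|}=1$, so $\sum_s\Lambda(H_s)=2\omega j=b_\star$. Hence
$$\|\hat B\|_0-b_\star=\sum_s\delta(H_s)\le j(j+1)-2a<0.\qquad\square$$

## D Proofs of Corollaries 3.7 and 3.8

**Step 1: a common sufficient condition.** List the weights $w_r$, $r\in X$, as $w_{(1)}\ge\dots\ge w_{(j)}$. We show that a matrix with nonempty signatures is identifying if
$$c(X)>\sum_{i=1}^j2^{1-i}w_{(i)}\qquad\text{whenever }j=|X|\ge2. \tag{8}$$
Each variable $\xi_ru_r^\star$ has mean $w_r$ and takes values in $[0,2w_r]$. The maximum is convex in each argument. Replacing these variables, one at a time, by independent uniform variables on $\{0,2w_r\}$ therefore cannot decrease its expectation. After all replacements, the expectation is the right side of Eq. (8). Thus Eq. (8) implies separation. Applied to pairs, it also implies the antichain property. Theorem 3.4 then shows that $B$ is identifying.

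**Step 2: Corollary 3.7(a).** Put $w_{(3)}=0$ if $j=2$. The three largest signatures give
$$c(X)\ge w_{(1)}+\tfrac23w_{(2)}+\tfrac13w_{(3)}.$$
The right side of Eq. (8) is at most $w_{(1)}+\frac12w_{(2)}+(\frac12-2^{1-j})w_{(3)}$. The difference between these bounds is $\frac16(w_{(2)}-w_{(3)})+2^{1-j}w_{(3)}$, which is positive.

**Step 3: Corollary 3.7(b).** For $j\ge2$, the function $\phi_j(p)=1-(1-p)^j$ is strictly concave on $[0,1]$ and vanishes at $0$. Hence
$$\phi_j(p)\ge2p(1-2^{-j})\qquad(0<p\le1/2), \tag{9}$$
with strict inequality for $p<1/2$.

Let $p=k/K\le1/2$. Every signature has size $pT$. A uniformly chosen row misses a given set of size $j\ge2$ with probability
$$\prod_{i=0}^{j-1}\max\Big\{0,\,1-\frac k{K-i}\Big\}<(1-p)^j.$$
So $c(X)>T\phi_j(p)$, and Eq. (9) gives Eq. (8).

If $2k>K$, then $|S_q\cap S_r|/|S_q|=(k-1)/(K-1)\ge1/2$ for all $q\ne r$. Taking $r$ to be a circle violates Eq. (5), and Proposition 3.6(a) applies.

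**Step 4: Corollary 3.7(c).** Let $0<p<1/2$, and choose $J\ge2$ with $\phi_J(p)>2p$. By Eq. (9), there is $\eta\in(0,p)$, depending only on $p$, such that
$$\phi_J(p)-\eta>2(p+\eta),\qquad\phi_j(p)-\eta>2(p+\eta)(1-2^{-j})\quad(2\le j\le J).$$
The variable $|S_X|$ is binomial with parameters $T$ and $\phi_{|X|}(p)$, where $\phi_1(p)=p$. By the inequality of Hoeffding (1963), it deviates from its mean by more than $\eta T$ with probability at most $2e^{-2\eta^2T}$. There are at most $K^J$ nonempty sets of size at most $J$.

So, outside an event of probability at most $2K^Je^{-2\eta^2T}$, all signatures are nonempty and Eq. (8) holds for $|X|\le J$. For larger $X$, passing to a subset of size $J$ gives $c(X)>2(p+\eta)T\ge2w_{(1)}$, so Eq. (8) holds again. The constant $C_p=(J+1)/(2\eta^2)$ suffices.

Now let $p\ge1/2$, let $r$ be a circle, and fix $q\ne r$. Given $S_q$, the variable $|S_q\cap S_r|$ is binomial with parameters $|S_q|$ and $p$. It is therefore at least $|S_q|/2$ with probability at least $1/2$. On this event, the map in Step 1 of Appendix C costs at most $b_\star$ and is not factor-wise. Neither fact requires nonempty signatures.

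**Step 5: Corollary 3.8.** Necessity of the antichain property was shown in Section 3.3. For an antichain and $|X|\ge2$, the union $S_X$ is strictly larger than each of its constituent signatures. Doubling gives $c(X)\ge2w_{(1)}$, which implies Eq. (8). The weight $\lambda^m-1$ is doubling when $\lambda\ge2$.

For $1<\lambda<2$, take $m$ circles whose signatures are the $(m-1)$-subsets of $[m]$. These form an antichain, and $b_\star=2m(\lambda^{m-1}-1)$. Repeated winding, as in Step 3 of Appendix C, gives an injection with $m+1$ coordinates that is not factor-wise. Its cost is at most $(m+1)(\lambda^m-1)$. The ratio of this bound to $b_\star$ tends to $\lambda/2<1$, so $B$ is not identifying for large $m$. □
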